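\documentclass{article}
\usepackage[top=2.54cm,left=3cm,right=3cm,bottom=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cd}{\stackrel{d}{\rightarrow}}
\newcommand{\Cg}{C^{\mathrm{g}}}
\newcommand{\Wass}{\mathsf{W}_p}
\allowdisplaybreaks

\title{Exactly Optimal Collaborative Linear Regression\\ without Gaussian Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
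We consider $m$ agents who share a linear model but observe different subsets of its $d$ features. Cheng, Cheng and Duchi gave an estimator that is nearly locally minimax for Gaussian features, and asked for lower bounds beyond that case. We determine the exact local asymptotic minimax covariance for every feature distribution with a finite moment of order greater than four, every pattern covering the features, and every coefficient vector without zero entries. For Gaussian features the last restriction is unnecessary. No agent needs complete data, and only the mean and covariance of the features are known. The lower bound applies to estimators that pool all labeled data. A two-round protocol attains it with $(\frac{d+1}{2}+o(1))\log_2 n$ uploaded bits in total, where $n$ is the sample size per agent. The protocol is never asymptotically worse than optimally weighted local least squares, and can be better by an arbitrarily large factor.
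\end{abstract}

\section{Introduction}

Suppose that several sites record the same response with different sets of instruments. The response follows a linear model $y=\ip{x}{\theta}+\sigma\xi$ with $x\in\R^d$ and Gaussian noise. Agent $i\in[m]$ holds $n$ samples of $y$ together with $d_i$ of the coordinates of $x$. A server knows the feature covariance and wants to estimate $\theta$ from short messages.

Cheng, Cheng and Duchi \cite{CCD} studied this problem by aggregating the agents' least squares fits. They found the best covariance $C^\star$ that weighted aggregation can achieve. For Gaussian features their estimator \textsc{Collab} achieves it, and is locally minimax among estimators that see the labels only through the local fits. Two gaps remain. First, their lower bound for estimators that see the labels does not match $C^\star$. They show agreement within a factor of four when there are many agents and features are deleted independently with small probability. Second, their lower bounds need Gaussian features, and they leave the general case open. What is the best possible accuracy for a general feature distribution, and can short messages achieve it?

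We answer both questions. The information that least squares misses lies in identities between the agents' distributions: there are functions, one per agent, whose noise-averaged values sum to zero at every $x$. Such identities exist even if no two agents share a feature. Our estimator \textsc{Cancel} combines an explicit list of them with the first and second moments of the data. The main work is to prove that this list misses nothing.

\paragraph{Contributions.}
\begin{enumerate}
\item We define a matrix $C$ and construct one estimator that is asymptotically normal with covariance $C$ at every parameter and every feature law with more than four moments (Theorem~\ref{thm:upper}). The features may be discrete, dependent or heavy-tailed.
\item We prove a matching lower bound, with exact constant, for estimators that see all the labeled data (Theorem~\ref{thm:lower}). It holds for all these feature laws when $\theta$ has no zero entries, and for all $\theta$ when the features are Gaussian.
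\item We show that $C\preceq C^\star$ always. For Gaussian features, \textsc{Collab} is exactly optimal only if no agent misses a feature with a nonzero coefficient (Theorem~\ref{thm:compare}). For finitely supported features and small noise, $C$ is exponentially close to the covariance with \emph{no missing features}, while $C^\star$ need not even tend to zero (Theorem~\ref{thm:discrete}).
\item Agent $i$ sends and receives $O(d_i\log n)$ bits. If $\sigma$ is known, the total upload is $(\frac d2+o(1))\log_2n$ bits, which is necessary even for root-$n$ consistency (Proposition~\ref{prop:bits}).
\end{enumerate}

\subsection{Related Work}

\paragraph{Missing data.}
After \cite{CCD}, the closest work is that of Risebrow and Berrett \cite{RB}. They obtain finite-sample minimax rates for regression with structured missingness, with known or estimated covariance. They allow growing dimension and more general noise than we do. Their bounds match up to constant factors, and their low-dimensional estimator is weighted imputation, which we compare against in Section~\ref{sec:compare}.

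The theory of exact efficiency with missing covariates goes back to Robins, Rotnitzky and Zhao \cite{RRZ}. For non-monotone patterns, Berrett \cite{Berrett} attains the efficiency bound for linear functionals under smoothness conditions. Huang et al.\ \cite{HWLC} attain it from summary statistics when suitable transfer functions can be estimated; see also \cite{XTLR}. These three papers require a sample of complete records. Graham, Carone and Rotnitzky \cite{GCR} characterize influence functions in general data fusion models. In our setting there may be no complete record, so the joint feature law need not be identified, and we assume neither a density nor any smoothness.

\paragraph{Moment conditions.}
Our identities are an instance of Bonhomme's functional differencing \cite{Bonhomme}, which seeks moment conditions valid at each value of a latent variable. They are also related to the augmentation terms of \cite{RRZ}. We combine them by the generalized method of moments \cite{Hansen}, using trigonometric moments \cite{FM} and a regularized weight matrix \cite{CF}. Local minimax risk over weak neighborhoods of a distribution appears in \cite{KL,Chamberlain}. Our approximation lemma is a weighted relative of Malgrange's theorem on exponential polynomial solutions \cite{Malgrange}, and its proof uses a frequency cutoff familiar from spectral synthesis \cite{RS}.

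\paragraph{Distributed learning.}
Huang and Huo \cite{HH} recover centralized efficiency with one additional Newton step when no features are missing. Our second round has this form. To shorten it we send residues and decode only their sum. This idea is due to K\"orner and Marton \cite{KM}; Mayekar et al.\ \cite{MJST} use modulo quantizers for mean estimation. The counting argument for the number of bits is standard \cite{DJWZ}.

\section{Mathematical model}\label{sec:model}

Agent $i$ observes the coordinates in a set $S_i\subset[d]$ of size $d_i\geq1$. We write $v_{i+}=\Pi_{i+}v$ and $v_{i-}=\Pi_{i-}v$ for the coordinates of a vector inside and outside $S_i$. We assume $\bigcup_iS_i=[d]$, which is also the condition for the aggregate in \cite{CCD} to be well defined. Fix a partition of $[d]$ into possibly empty sets $O_i\subset S_i$.

Agent $i$ has $n$ independent copies of $z_i=(x_{i+},y)$, where
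\[
y=\ip{x}{\theta}+\sigma\xi,\qquad x\sim P,\qquad \xi\sim\normal(0,1)\text{ independent of }x.
\]
Different agents have independent samples, and $\hat\E_i$ denotes the sample average of agent $i$. The parameter is $\eta=(\theta,\sigma)\in\R^d\times(0,\infty)$. We keep $d$ and $m$ fixed as $n\to\infty$.

Fix a real number $p>4$ that is not an even integer, and put $r=\lfloor p/2\rfloor$. Thus
\[
r\geq2,\qquad r<p/2<r+1.
\]
Any $p\in(4,6)$ gives $r=2$, and the reader may keep this case in mind. Let $\mc P$ be the set of laws on $\R^d$ with mean zero, covariance $\Sigma\succ0$ and finite $p$th moment. We give $\mc P$ the Wasserstein distance $\Wass$. Convergence in $\Wass$ is weak convergence together with convergence of $p$th moments \cite[Theorem 6.9]{Villani}. The server knows $\Sigma$, as it must to run \textsc{Collab}. The law $P\in\mc P$ is unknown.

We treat $\sigma$ as unknown. For known $\sigma$, delete the last coordinate of $\eta$ and of every score and gradient below. The results and proofs then apply unchanged.

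\paragraph{Objectives.}
The server wants $\theta$. Agent $i$ wants the coefficient $T_i\theta$ of its best linear predictor, where $T_i=\Sigma_{i+}^{-1}\Pi_{i+}\Sigma$ and $\Sigma_{i+}=\Pi_{i+}\Sigma\Pi_{i+}^\top$. Both goals are covered by the linear functionals $\ip u\theta$, $u\in\R^d$. For a truncation level $b\in(0,\infty]$, the local risk of an estimator $\bar\theta$ at $(\eta,P)$ is
\[
\mc R_n(\bar\theta;\delta,\varepsilon)=
\sup_{\|\eta'-\eta\|\leq\delta}\ \sup_{Q\in\mc P:\,\Wass(Q,P)\leq\varepsilon}
\E_{\eta',Q}\big[\,n\ip{u}{\bar\theta-\theta'}^2\wedge b\,\big].
\]
We write $\rho_b(v)=\E[v\xi^2\wedge b]$ for the risk of a centered normal error with variance $v$. It increases to $v$ as $b\to\infty$.

\section{Our approach}\label{sec:approach}

We first describe the moment conditions and the information they carry. We then give a protocol that uses all of this information.

\subsection{General approach}

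In the standardized variables $w_j=\theta_jx_j/\sigma$, the model reads $y/\sigma=\mathbf 1^\top w+\xi$. For a function $g$ on $\R^{d_i+1}$, define
\[
(U_ig)(w)=\E\,g(w_{i+},\mathbf 1^\top w+\xi).
\]
Call a tuple $g=(g_1,\dots,g_m)$ \emph{cancelling} if $\sum_iU_ig_i(w)=0$ for all $w\in\R^d$. For example, Stein's identity shows that
\[
g_i(w_{i+},t)=\frac{t\sin t-\cos t}{m}-\sin t\sum_{j\in O_i}w_j
\]
is cancelling, whatever the overlaps between the sets $S_i$.

On any Euclidean space, let $\mc T$ be the real span of the functions $z^\alpha\cos\ip\omega z$ and $z^\alpha\sin\ip\omega z$ with $|\alpha|\leq r$ and rational $\omega$. This class is preserved by rational linear substitutions and by convolution with Gaussian measures or Schwartz functions. In particular, $U_i$ maps $\mc T$ into $\mc T$. For a finite set of frequencies, cancellation is therefore a finite linear system in the coefficients. By solving these systems we obtain a sequence of tuples that spans all cancelling tuples in $\mc T^m$. We scale each one so that its entries and their partial derivatives of order at most two are bounded by $(1+\|z\|)^r$. The sequence depends only on $r$ and the sets $S_i$.

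Our list of moment functions $\psi^k=(\psi^k_1,\dots,\psi_m^k)$, $k\geq1$, has two parts.
\begin{itemize}
\item The first $k_0$ tuples are those with a single nonzero entry, equal to a monomial of degree one or two in $z_i$.
\item The remaining tuples are $\psi_i^k(z_i;\eta)=g_i\big((\theta_jx_j/\sigma)_{j\in S_i},\,y/\sigma\big)$, as $g$ runs through the sequence above.
\end{itemize}
In both cases the quantity
\begin{equation}\label{eq:moments}
\mu^k(\eta)=\sum_{i=1}^m\E_{\eta,P}\,\psi_i^k(z_i;\eta)
\end{equation}
does not depend on $P\in\mc P$. It is a known polynomial of degree at most two for $k\leq k_0$, and is zero otherwise.

Let $\mc H_P$ be the Hilbert space of tuples with norm $\|f\|_P^2=\sum_i\E_{\eta,P}f_i(z_i)^2$. Let $\mc V\subset\mc H_P$ be the closed span of the constant tuples and the $\psi^k(\cdot;\eta)$. Define
\[
\dot\ell=\dot\ell(x,\xi)=\sigma^{-1}(x\xi,\ \xi^2-1),\qquad
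D_P(f)=\sum_{i=1}^m\E_{\eta,P}[f_i(z_i)\dot\ell].
\]
Here $\dot\ell$ is the score for $\eta$ in a complete observation. The observed score in direction $h$ is $s_h=(\E[h^\top\dot\ell\mid z_i])_{i\leq m}$, so that $\ip{f}{s_h}_P=h^\top D_P(f)$. We define the information matrix $J=J(\eta,P)$ by
\begin{equation}\label{eq:J}
h^\top Jh=\|\mathrm{Proj}_{\mc V}\,s_h\|_P^2=\sup_{f\in\mc V}\big\{2h^\top D_P(f)-\|f\|_P^2\big\}.
\end{equation}

\begin{lemma}\label{lem:basic}
We have $0\prec J\preceq m\sigma^{-2}\diag(\Sigma,2)$. Every $f\in\mc V$ satisfies
\begin{equation}\label{eq:CR}
D_P(f)^\top J^{-1}D_P(f)\leq\sum_i\Var f_i(z_i)\leq\|f\|_P^2.
\end{equation}
\end{lemma}

The covariance in our theorems is
\[
C=C(\eta,P)=\text{the upper left }d\times d\text{ block of }J^{-1}.
\]

The next lemma says that our list accounts for every sufficiently regular moment condition. Let $\mc C$ denote the continuous functions that are $O((1+\|z\|)^{p/2})$.

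\begin{lemma}\label{lem:complete}
Suppose that $\theta$ has no zero entries. Let $f\in\mc H_P$, with $f_i\in\mc C$ whenever $S_i\neq[d]$. Suppose that the functions
\[
F_i(x)=\E_\xi f_i(x_{i+},\ip x\theta+\sigma\xi)
\]
are smooth on $\R^d$ and that $\sum_iF_i$ is a polynomial of degree at most two. Then $f\in\mc V$.
\end{lemma}

The difficulty is that the approximating tuples must cancel \emph{exactly}. Without a complete agent, nobody can absorb the error left by approximating each $f_i$ separately. Both lemmas are proved in Appendix~\ref{app:approach}.

\subsection{\textsc{Cancel} Estimator -- general feature setting}

Put $L=\lceil\log n\rceil$ and $K=k_0+\lceil\log\log n\rceil$. From now on $\psi_i$ and $\mu$ denote the vectors of the first $K$ moment functions and their totals \eqref{eq:moments}. Let $[\,\cdot\,]_\delta$ clip each entry to $[-L,L]$ and round it to a nearest multiple of $\delta$.

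Algorithm~\ref{alg:cancel} computes a pilot estimate and takes one Gauss--Newton step. The weights and Jacobians need only low precision. The moment averages need high precision, but the server needs only their sum, whose leading digits it already knows from \eqref{eq:moments}. The agents can therefore send residues.

\begin{algorithm}[ht]
\caption{\textsc{Cancel}}\label{alg:cancel}
\begin{enumerate}
\item \textbf{Pilot.} Agent $i$ sends $\beta_j=[\hat\E_ix_jy]_{1/\sqrt n}$ for $j\in O_i$. Agent 1 also sends $\beta_0=[\hat\E_1y^2]_{1/\sqrt n}$. With $\beta=(\beta_1,\dots,\beta_d)$, the server forms $\tilde\eta=(\tilde\theta,\tilde\sigma)$ by
\[
\tilde\theta=[\Sigma^{-1}\beta]_{1/\sqrt n},\qquad
\tilde\sigma=n^{-1/2}\vee\big[(\beta_0-\beta^\top\Sigma^{-1}\beta)_+^{1/2}\big]_{1/\sqrt n}.
\]
It sends $(\tilde\theta_{i+},\tilde\sigma)$ to agent $i$. If $\sigma$ is known, omit $\beta_0$ and use $\tilde\sigma=\sigma$.
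\item \textbf{Local moments.} Agent $i$ evaluates $\psi_i$ at $\tilde\eta$ and sends
\[
\hat\Omega_i=[\widehat{\Cov}_i\,\psi_i]_{1/L},\qquad
\hat G_i=[\hat\E_i\nabla_\eta\psi_i]_{1/L},\qquad
Y_i=\lfloor L\sqrt n\,\hat\E_i\psi_i\rfloor\bmod L^2.
\]
\item \textbf{Aggregation.} The server reduces $\sum_iY_i-\lfloor L\sqrt n\,\mu(\tilde\eta)\rfloor$ modulo $L^2$ into $[-L^2/2,L^2/2)^K$ and divides by $L\sqrt n$. Call the result $\hat\Psi$. It computes
\[
\hat G=\nabla\mu(\tilde\eta)-\sum_i\hat G_i,\qquad
\hat W=\Big(\sum_i\hat\Omega_i+I/K\Big)^{-1},
\]
\[
\hat\eta=(\hat\theta,\hat\sigma)=\tilde\eta+(\hat G^\top\hat W\hat G)^{-1}\hat G^\top\hat W\hat\Psi.
\]
If an inverse does not exist, it sets $\hat\eta=\tilde\eta$.
\item \textbf{Distribution.} Agent $i$ receives $\hat\theta_i=[T_i\hat\theta]_{1/(L\sqrt n)}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $\eta$ and every $P\in\mc P$, the following hold.
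\begin{itemize}
\item[(i)] $\sqrt n(\hat\theta-\theta)\cd\normal(0,C)$ and $\sqrt n(\hat\theta_i-T_i\theta)\cd\normal(0,T_iCT_i^\top)$.
\item[(ii)] For every $u\in\R^d$ and $b<\infty$,
\[
\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\mc R_n(\hat\theta;\varepsilon,\varepsilon)\leq\rho_b(u^\top Cu).
\]
\item[(iii)] The agents upload $\frac{d+1}2\log_2n+O((\log\log n)^3)$ bits in total. For known $\sigma$, the factor $d+1$ becomes $d$. Agent $i$ sends and receives at most $(\frac32d_i+1+o(1))\log_2n$ bits.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It also gives a formula for $J$ as a limit of finite matrix expressions:
\[
J=\lim_{K\to\infty}G^\top(\Omega+I/K)^{-1}G,\qquad
G=\nabla\mu-\sum_i\E\nabla_\eta\psi_i,\qquad\Omega=\sum_i\Cov\psi_i.
\]

\section{Comparison with other methods}\label{sec:compare}

The best covariance of a weighted aggregate of local least squares fits is \cite[Theorem 3.1]{CCD}
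\[
C^\star=\Big(\sum_iT_i^\top W_i^\star T_i\Big)^{-1},\qquad
W_i^\star=\Sigma_{i+}\Cov\big(x_{i+}(y-\ip{x_{i+}}{T_i\theta})\big)^{-1}\Sigma_{i+}.
\]
Local and global linear imputation have the limiting covariances of particular aggregates, so they cannot improve on $C^\star$; see the proofs of \cite[Theorems 4.1 and 4.2]{CCD}. For known $\Sigma$, the low-dimensional estimator of \cite{RB} is weighted global imputation. For Gaussian features, $C^\star$ is the covariance $\Cg$ of \textsc{Collab}. Table~\ref{tab:compare} collects the comparison, and Appendix~\ref{app:compare} has the proofs.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Method & Asymptotic covariance & Communication of agent $i$\\
\midrule
Local imputation with aggregation & $\succeq C^\star$ & $\Theta(d^2)$ real numbers\\
Global weighted imputation & $\succeq C^\star$ & $\Theta(nd_i)$ real numbers\\
\textsc{Collab}, Gaussian features & $C^\star$ & $\Theta(d_i^2)$ real numbers\\
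\textsc{Cancel} & $C\preceq C^\star$ & $O(d_i\log n)$ bits\\
\bottomrule
\end{tabular}
\caption{The first three communication costs are those stated in \cite{CCD}, without quantization.}
\label{tab:compare}
\end{table}

\paragraph{Weighted least squares.}
Let $\Gamma_{i-}$ be the Schur complement of $\Sigma_{i+}$ in $\Sigma$. Put
\[
\gamma_i=\Pi_{i-}^\top\Gamma_{i-}\theta_{i-},\qquad
v_i=\sigma^2+\theta_{i-}^\top\Gamma_{i-}\theta_{i-},\qquad
\bar\gamma=\frac{\sum_iv_i^{-2}\gamma_i}{\sum_iv_i^{-2}}.
\]
For known $\sigma$, put $\bar\gamma=0$ instead.

\begin{theorem}\label{thm:compare}
For all $\eta$ and $P\in\mc P$, we have $\sigma^2(m\Sigma)^{-1}\preceq C\preceq C^\star$. If $P=\normal(0,\Sigma)$, then
\[
C^{-1}=(\Cg)^{-1}+2\sum_{i=1}^mv_i^{-2}(\gamma_i-\bar\gamma)(\gamma_i-\bar\gamma)^\top,
\]
and $C=\Cg$ if and only if $\theta_{i-}=0$ for every $i$.
\end{theorem}

For known $\sigma$, this Gaussian Fisher information is computed in the proof of \cite[Theorem 5.2]{CCD}, where it is then relaxed to a simpler bound. Theorem~\ref{thm:upper} shows that it is attainable with short messages.

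\paragraph{Complete data.}
The matrix $\sigma^2(m\Sigma)^{-1}$ is the asymptotic covariance of least squares on all $mn$ samples with every feature revealed. For discrete features and small noise, \textsc{Cancel} essentially reaches it.

\begin{theorem}\label{thm:discrete}
Let $P\in\mc P$ have finite support. Suppose that $\theta$ has no zero entries and that $x\mapsto\ip x\theta$ is injective on the support. Then there is $c>0$ such that, as $\sigma\to0$,
\[
C=\sigma^2(m\Sigma)^{-1}+O(e^{-c/\sigma^2}).
\]
\end{theorem}

The hypotheses exclude only finitely many hyperplanes of $\theta$, and the estimator is not told the support. For example, take $m=d\geq3$, $S_i=\{i\}$, independent uniform signs as features, and $\theta_j=2^{-j}$. Then
\[
C^\star=\diag\big(\|\theta\|^2-\theta_j^2+\sigma^2\big)_{j\leq d},\qquad
C=\frac{\sigma^2}{d}I+O(e^{-c/\sigma^2}).
\]
The improvement is of order $\sigma^{-2}$ in every direction. It comes from the cancelling tuples: the covariance of $(x_i,y,x_iy,y^2)$ is nonsingular at $\sigma=0$, so the information in the first two moments stays bounded.

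\section{Asymptotic Local Minimax Lower Bounds}\label{sec:lower}

We bound the risk of estimators with unrestricted communication, and then the communication of accurate estimators. The proofs are in Appendix~\ref{app:lower}.

\subsection{Strong Observation Model: Access to all labeled data}

In this subsection the infimum is over all estimators based on the $mn$ labeled observations. They may also depend on the center $(\eta,P)$ of the neighborhood.

\begin{theorem}\label{thm:lower}
Let $P\in\mc P$ and suppose that $\theta$ has no zero entries. For every $u\in\R^d$, $b\in(0,\infty]$ and $\varepsilon>0$,
\[
\lim_{c\to\infty}\liminf_{n\to\infty}\inf_{\bar\theta}\mc R_n(\bar\theta;c/\sqrt n,\varepsilon)\geq\rho_b(u^\top Cu).
\]
If $P=\normal(0,\Sigma)$, the bound holds for every $\theta$, even with $\varepsilon=0$.
\end{theorem}

Since $c/\sqrt n\leq\varepsilon$ for large $n$, Theorems~\ref{thm:upper} and~\ref{thm:lower} combine to give the exact risk.

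\begin{corollary}\label{cor:exact}
Suppose that $\theta$ has no zero entries or that $P$ is Gaussian. For every $u\in\R^d$ and $b<\infty$,
\[
\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\inf_{\bar\theta}\mc R_n(\bar\theta;\varepsilon,\varepsilon)
=\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\mc R_n(\hat\theta;\varepsilon,\varepsilon)
=\rho_b(u^\top Cu).
\]
\end{corollary}

Thus $C$ is the local minimax covariance for $\theta$. Taking $u$ in the range of $T_i^\top$ shows that $T_iCT_i^\top$ is the local minimax covariance for agent $i$.

As in \cite{KL,Chamberlain}, the neighborhood of $P$ shrinks after $n\to\infty$. It contains laws with slightly different supports, and the proof uses them. We do not claim that $C$ is always the bound obtained from perturbations absolutely continuous with respect to $P$.

The idea of the proof is as follows. Each law near $P$ has an efficient influence function. If all their variances are at most $v$, a minimax argument yields a single tuple whose second moment is at most $v$ under a large family of contaminations of $P$. Contamination at distant points limits the growth of this tuple. After smoothing, it lies in $\mc V$ by Lemma~\ref{lem:complete}, and \eqref{eq:CR} gives $v\geq u^\top Cu$.

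\subsection{Limited Communication: Access to a short transcript}

\begin{proposition}\label{prop:bits}
Fix $\sigma$, $P$, a ball $\Theta\subset\R^d$ and $c<\infty$. Suppose that $\bar\theta$ is a function of an uploaded string of at most $N_n$ bits and of randomness independent of the data. If $\|\bar\theta-\theta\|\leq c/\sqrt n$ with probability at least $1/2$ for every $\theta\in\Theta$, then $N_n\geq\frac d2\log_2n-O(1)$.
\end{proposition}

This allows any number of rounds. For known $\sigma$, \textsc{Cancel} therefore has the optimal constant in both its risk and its total upload.

\section{Discussion and Future Work}

\paragraph{Vanishing coefficients.}
If $P$ is not Gaussian and some $\theta_j=0$, then \textsc{Cancel} is still asymptotically normal with covariance $C\preceq C^\star$. We have not proved optimality on this Lebesgue-null set, where the standardization $w_j=\theta_jx_j/\sigma$ is not invertible.

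\paragraph{Rounds and finite samples.}
Our agents upload twice, whereas in \textsc{Collab} they upload once. We do not know whether one upload of $O(\log n)$ bits can attain $C$ in general. Our choices of $K$ and $L$ serve the asymptotic analysis, and we make no claim about performance at moderate $n$.

\paragraph{Other models.}
The cancelling tuples rely on the Gaussian noise assumed in \cite{CCD}, while least squares remains consistent under much weaker noise assumptions. It would be useful to know how much of the gain survives when the noise law is unknown, or when $\Sigma$ must be estimated from a comparable number of unlabeled samples.

\appendix

\section{Proofs for Section~\ref{sec:approach}}\label{app:approach}

Throughout the appendices, ``quadratic'' means a polynomial of degree at most two.

\subsection{Proof of Lemma~\ref{lem:basic}}

Projection and conditional expectation are contractions, and $\E\dot\ell\dot\ell^\top=\sigma^{-2}\diag(\Sigma,2)$. This gives the upper bound on $J$.

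For $f$ in the span of the $\psi^k$, Gaussian integration by parts gives
\begin{equation}\label{eq:parts}
D_P(f)=\sum_i\E\big[\partial_yf_i(z_i)\,(x,\xi)\big].
\end{equation}
The monomials $x_jy$ and $y^2$ therefore give the vectors
\begin{equation}\label{eq:span}
(\Sigma e_j,0),\quad j\in[d],\qquad\text{and}\qquad 2(\Sigma\theta,\sigma).
\end{equation}
These span $\R^{d+1}$. Hence $s_h$ is not orthogonal to $\mc V$ for any $h\neq0$, and $J\succ0$.

Centering the entries of $f$ keeps it in $\mc V$ and does not change $D_P(f)$. Inserting the centered tuple and $h=J^{-1}D_P(f)$ in \eqref{eq:J} proves \eqref{eq:CR}. \qed

\subsection{Proof of Lemma~\ref{lem:complete}}

We use the following fact twice. If $Z$ is a subspace spanned by rational vectors, then trigonometric polynomials with rational frequencies in $Z$ are dense in $L^2(\lambda)$ for every finite Borel measure $\lambda$ on $Z$. Indeed, if $f$ is orthogonal to them, the continuous Fourier transform of $f\lambda$ vanishes on a dense set, so $f=0$.

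By a \emph{cutoff kernel} on a Euclidean space we mean a real even Schwartz function $\kappa$ whose Fourier transform has compact support and equals one near zero. On the zero-dimensional space, convolution with $\kappa$ is the identity.

We first prove a result without noise. Let $E_1,\dots,E_m\subset\R^d$ be subspaces spanned by rational vectors. A \emph{relation} is a tuple $F\in\mc C^m$ of functions on $\R^d$ such that $\sum_iF_i=0$ and each $F_i$ is invariant under translation by $E_i^\perp$.

\begin{lemma}\label{lem:synthesis}
Let $\lambda$ be a finite measure on $\R^d$ with finite $p$th moment. Every relation is a limit in $L^2(\lambda)^m$ of relations in $\mc T^m$.
\end{lemma}

\begin{proof}
Let $\mc A$ be the closure of the relations in $\mc T^m$. The spectrum of $F_i$ is the support of its distributional Fourier transform. By translation invariance it lies in $E_i$. The spectrum of $F$ is the union of these sets.

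Convolution with a cutoff kernel on $\R^d$ preserves relations and makes the spectrum compact. As the kernel is scaled to an approximate identity, the convolutions converge pointwise to $F$ under a common bound $O((1+\|w\|)^{p/2})$. They therefore converge in $L^2(\lambda)^m$, and it suffices to treat compact spectra.

List the distinct intersections of nonempty subfamilies of the $E_i$ as $Z_1,\dots,Z_N$, in order of nondecreasing dimension. We prove the following by downward induction on $k$:
\begin{quote}
Every relation whose spectrum is compact and disjoint from $Z_1\cup\dots\cup Z_{k-1}$ belongs to $\mc A$.
\end{quote}
The case $k=1$ is what we need. For $k=N+1$ the spectrum is empty, so $F=0$.

Assume the claim for $k+1$, and let $F$ satisfy the hypothesis for $k$. Put $Z=Z_k$ and write $w=w'+w''$ with $w'\in Z$ and $w''\in Z^\perp$. Take a cutoff kernel $\kappa$ on $Z^\perp$. For $R\geq1$ define the relation
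\[
F^R(w)=\int_{Z^\perp}F(w-Rt)\kappa(t)\,dt.
\]
Its Fourier transform is that of $F$ multiplied by $\hat\kappa(R\omega'')$. The spectrum of $F-F^R$ thus avoids $Z$ as well as $Z_1,\dots,Z_{k-1}$, and so $F-F^R\in\mc A$.

If $E_i\not\supset Z$, then $E_i\cap Z$ occurs earlier in the list. The spectrum of $F_i$ is then a compact set disjoint from $Z$. Hence for all large $R$,
\begin{equation}\label{eq:vanish}
F_i^R=0\quad\text{whenever }E_i\not\supset Z.
\end{equation}

Let $\chi:Z\to[0,1]$ be continuous, equal to one on the unit ball and zero outside the ball of radius two. Let $H^R(w)$ be $\chi(w'/R)$ times the degree-$r$ Taylor polynomial at zero of $w''\mapsto F^R(w'+w'')$. We show that $H^R\in\mc A$ for large $R$ and that $F^R-H^R\to0$.

\emph{Membership of $H^R$.} Let $\mc Y$ be the finite-dimensional space of tuples $(q_i)$ of polynomials on $Z^\perp$, of degree at most $r$, with the following properties:
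\begin{itemize}
\item $\sum_iq_i=0$;
\item $q_i=0$ if $E_i\not\supset Z$;
\item $q_i$ is invariant under $E_i^\perp\subset Z^\perp$ if $E_i\supset Z$.
\end{itemize}
Taylor expansion preserves linear identities and the vanishing of directional derivatives. By \eqref{eq:vanish}, the Taylor tuple therefore lies in $\mc Y$ for each $w'$. In a basis $(q^l)$ of $\mc Y$ we obtain
\[
H^R(w)=\sum_lc_l(w')q^l(w''),
\]
where each $c_l$ is continuous with compact support. Approximate $c_l$ by trigonometric polynomials with rational frequencies in $Z$, in $L^2$ of the image on $Z$ of the finite measure $(1+\|w\|)^{2r}\lambda(dw)$. Each product of such a polynomial with $q^l$ is a relation in $\mc T^m$. Thus $H^R\in\mc A$.

\emph{The remainder.} Differentiating the kernel gives
\[
\|\nabla_{w''}^jF^R(w)\|\lesssim R^{-j}(R+\|w\|)^{p/2},\qquad 0\leq j\leq r+1,
\]
with constants independent of $R$ and $w$. For $\|w\|\leq R$, Taylor's theorem yields
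\[
\|F^R(w)-H^R(w)\|\lesssim R^{p/2-r-1}\|w\|^{r+1}\leq\|w\|^{p/2}.
\]
Since $p/2<r+1$, the middle expression tends to zero for each fixed $w$. For $\|w\|>R$ we have $\|F^R(w)\|\lesssim\|w\|^{p/2}$. As $H^R$ vanishes unless $\|w'\|\leq2R$, we also have there
\[
\|H^R(w)\|\lesssim\sum_{j\leq r}R^{p/2-j}\|w\|^j\lesssim\|w\|^{p/2}.
\]
Dominated convergence gives $F^R-H^R\to0$ in $L^2(\lambda)^m$. So $F$ is the limit of $(F-F^R)+H^R\in\mc A$, which completes the induction.
\end{proof}

We now prove Lemma~\ref{lem:complete}. Because $\theta$ has no zero entries, standardization is an invertible linear change of variables. We may thus assume $\theta=\mathbf 1$ and $\sigma=1$, so that $F_i=U_if_i$. Put $B_iw=(w_{i+},\mathbf 1^\top w)$.

\paragraph{Removing the quadratic part.}
The function $F_i$ is invariant under $\ker B_i$. Its degree-two Taylor polynomial at zero is therefore $q_i\circ B_i$ for a quadratic $q_i$. These Taylor polynomials sum to $\sum_iF_i$, since that sum is quadratic. Moreover,
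\[
U_i\big(q_i-\tfrac12\partial_y^2q_i\big)=q_i\circ B_i.
\]
Tuples of quadratics lie in $\mc V$ and in $\mc C^m$. After subtracting $(q_i-\frac12\partial_y^2q_i)_i$, we may assume that $f$ is cancelling.

\paragraph{Case 1: some agent is complete.}
Say $S_1=[d]$. Choose $g\in\mc T^m$ close to $f$ in $\mc H_P$ and put
\[
e=\sum_iU_ig_i=\sum_iU_i(g_i-f_i).
\]
Then $e\in\mc T$, and $\|e\|_{L^2(P)}\leq\sqrt m\,\|g-f\|_P$ by Jensen's inequality. Agent 1 observes all of $w$, so we may replace $g_1$ by $g_1-e$. The resulting tuple is cancelling, lies in $\mc T^m$, and is arbitrarily close to $f$.

\paragraph{Case 2: no agent is complete.}
Now every $f_i$ is in $\mc C$, and $F=(U_if_i)_i$ is a relation for the rational subspaces $E_i=(\ker B_i)^\perp$. Choose $j(i)\notin S_i$. Then $B_ie_{j(i)}=(0,1)$, and $B_i$ has a right inverse $B_i^-$ with integer entries. If $\phi_i$ is the law of $\xi e_{j(i)}$, then
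\[
U_ig=(g\circ B_i)*\phi_i.
\]
Fix a cutoff kernel $\kappa$ on $\R^d$. Define real Schwartz functions $\kappa_i$ by $\hat\kappa_i(\omega)=\hat\kappa(\omega)\exp(\omega_{j(i)}^2/2)$, so that $\kappa_i*\phi_i=\kappa$. For any relation $F'$, set
\[
(\Lambda F')_i=(\kappa_i*F_i')\circ B_i^-.
\]
Invariance under $\ker B_i$ gives $(\Lambda F')_i\circ B_i=\kappa_i*F_i'$. Hence $U_i(\Lambda F')_i=\kappa*F_i'$, and $\Lambda F'$ is cancelling. If $F'\in\mc T^m$, then $\Lambda F'\in\mc T^m$, and so $\Lambda F'\in\mc V$.

By Cauchy--Schwarz,
\[
\|\Lambda F'-\Lambda F\|_P^2
\leq\sum_i\|\kappa_i\|_1\,\E\int(F_i'-F_i)^2(B_i^-z_i-t)\,|\kappa_i(t)|\,dt
\leq\sum_i\int(F_i'-F_i)^2\,d\lambda.
\]
Here $\lambda=\sum_i\|\kappa_i\|_1\,|\kappa_i|*\mathrm{Law}(B_i^-z_i)$ is a finite measure with finite $p$th moment. Lemma~\ref{lem:synthesis} now gives $\Lambda F\in\mc V$.

Finally, $\kappa_i*F_i=\kappa*(f_i\circ B_i)$, so
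\[
(\Lambda F)_i(z)=\int f_i(z-B_it)\kappa(t)\,dt.
\]
As $\kappa$ is scaled to an approximate identity, this tuple tends to $f$ in $\mc H_P$ by dominated convergence. Since $\mc V$ is closed, $f\in\mc V$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We analyze the algorithm under an arbitrary sequence $(\eta_n,P_n)$ with $\eta_n\to\eta$, $P_n\in\mc P$ and $\Wass(P_n,P)\to0$. The $p$th moments of the $z_i$ are then bounded. Write $\tilde O(a_n)$ for a quantity that is $O_P(K^ca_n)$ for some constant $c$. Every power of $K$ is $o(L)$, so $\tilde O(1/L)=o_P(1)$. Define
\begin{gather*}
\Psi_n(\eta')=\sum_i\hat\E_i\psi_i(\cdot;\eta')-\mu(\eta'),\qquad
G_n=-\E\nabla\Psi_n(\eta_n),\qquad
\Omega_n=\sum_i\Cov\psi_i(z_i;\eta_n),\\
W_n=(\Omega_n+I/K)^{-1},\qquad J_n=G_n^\top W_nG_n.
\end{gather*}
By \eqref{eq:moments}, $\E\Psi_n(\eta_n)=0$. On a compact convex neighborhood of $\eta$, our normalization gives
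\begin{equation}\label{eq:envelope}
\|\nabla_\eta^j\psi_i^k(z;\cdot)\|\lesssim(1+\|z\|)^{r+j},\qquad j=0,1,2,
\end{equation}
uniformly in $k$. Note that $r+2\leq2r<p$. We may therefore differentiate \eqref{eq:moments} under the expectation. Together with \eqref{eq:parts}, this shows that row $k$ of $G_n$ is $D_{P_n}(\psi^k(\cdot;\eta_n))^\top$, computed at $\eta_n$.

\paragraph{The information matrices.}
We have
\[
h^\top J_nh=\sup_{a\in\R^K}\big\{2a^\top G_nh-a^\top\Omega_na-\|a\|^2/K\big\}.
\]
Comparison with \eqref{eq:J} gives $J_n\preceq J(\eta_n,P_n)$, so $J_n$ is bounded by Lemma~\ref{lem:basic}. Fix a finitely supported sequence $a$ and put $f=\sum_ka_k\psi^k(\cdot;\eta)$. By \eqref{eq:envelope} and uniform integrability, the expression in braces tends to $2h^\top D_P(f)-\sum_i\Var f_i$. The supremum of these limits over $a$ is $h^\top Jh$.

Every limit point of $J_n$ is thus at least $J$, and $J_n^{-1}$ is bounded for large $n$. If $(\eta_n,P_n)$ is constant, then $J_n\to J$. Put $A_n=J_n^{-1}G_n^\top W_n$. Since $\|W_n\|\leq K$ and $\|G_n\|\lesssim\sqrt K$, we have $\|A_n\|\lesssim K^{3/2}$.

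\paragraph{The estimated weights.}
The variables $x_jy$ and $y^2$ have bounded variances. Hence $\tilde\eta-\eta_n=O_P(n^{-1/2})$.

For independent centered variables $X_t$ and $1\leq s\leq2$, the von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum_tX_t|^s\leq2\sum_t\E|X_t|^s$. The entries of $\psi_i$, $\nabla_\eta\psi_i$ and $\psi_i\psi_i^\top$ are $O((1+\|z\|)^{2r})$. Taking $s=p/(2r)\in(1,2)$ shows that their sample averages at $\eta_n$ are within $\tilde O(n^{1/s-1})$ of their means.

Let $\delta=\min\{1,p-2r\}$. With probability tending to one, replacing $\eta_n$ by $\tilde\eta$ changes each of these entries by at most a constant times
\[
(1+\|z\|)^{2r}\min\big\{1,(1+\|z\|)\|\tilde\eta-\eta_n\|\big\}
\leq(1+\|z\|)^{2r+\delta}\|\tilde\eta-\eta_n\|^\delta.
\]
The sample average of the right side is $O_P(n^{-\delta/2})$. The population entries are bounded uniformly in $k$, so clipping is inactive with probability tending to one. Rounding adds at most $1/L$ per entry. Therefore
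\[
\hat G-G_n,\qquad \sum_i\hat\Omega_i-\Omega_n,\qquad \nabla\Psi_n(\eta_n)+G_n
\]
are all $\tilde O(1/L)$. Since $\|W_n\|\leq K$ and $J_n^{-1}$ is bounded, both inverses in the algorithm exist with probability tending to one, and
\[
\hat A:=(\hat G^\top\hat W\hat G)^{-1}\hat G^\top\hat W=A_n+\tilde O(1/L).
\]

\paragraph{Decoding.}
Chebyshev's inequality gives $\Psi_n(\eta_n)=\tilde O(n^{-1/2})$. Taylor's theorem and \eqref{eq:envelope} give
\begin{equation}\label{eq:taylor}
\Psi_n(\tilde\eta)=\Psi_n(\eta_n)-\hat G(\tilde\eta-\eta_n)+\tilde O\big(1/(L\sqrt n)\big)=\tilde O(n^{-1/2}).
\end{equation}
The integer vector $\sum_i\lfloor L\sqrt n\,\hat\E_i\psi_i\rfloor-\lfloor L\sqrt n\,\mu(\tilde\eta)\rfloor$ differs from $L\sqrt n\,\Psi_n(\tilde\eta)$ by at most $m$ in each entry. It is therefore $\tilde O(L)=o_P(L^2)$. With probability tending to one, the server recovers it exactly from the residues. Hence $\hat\Psi=\Psi_n(\tilde\eta)+\tilde O(1/(L\sqrt n))$. Using \eqref{eq:taylor} and $\hat A\hat G=I$, we obtain
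\begin{equation}\label{eq:linear}
\sqrt n(\hat\eta-\eta_n)=A_n\sqrt n\,\Psi_n(\eta_n)+o_P(1).
\end{equation}

\paragraph{The limit.}
Group the $t$th observations of all agents. The leading term in \eqref{eq:linear} is then $n^{-1/2}$ times a sum of $n$ independent, identically distributed, centered vectors. Their covariance is
\[
V_n=A_n\Omega_nA_n^\top\preceq J_n^{-1}.
\]
Their moments of order $p/r>2$ are bounded by a power of $K$, so Lyapunov's condition holds. Every subsequence thus has a further subsequence along which $V_n\to V\preceq J^{-1}$ and $\sqrt n(\hat\eta-\eta_n)\cd\normal(0,V)$.

If (ii) failed, there would be a subsequence of sample sizes and parameters $(\eta_n,P_n)\to(\eta,P)$ along which the risk exceeded $\rho_b(u^\top Cu)$ by a fixed amount. The loss is bounded and continuous, and $\rho_b$ is increasing, so this contradicts the preceding paragraph.

For (i), take the constant sequence. For $h\in\R^{d+1}$, the tuple $f=(h^\top A_n\psi_i)_i$ has $D_P(f)=h$, because $A_nG_n=I$. Then \eqref{eq:CR} gives $V_n\succeq J^{-1}$. As $V_n\preceq J_n^{-1}\to J^{-1}$, we get $V_n\to J^{-1}$. The final rounding contributes $o_P(n^{-1/2})$, and (i) follows.

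\paragraph{Communication.}
Each number in steps 1 and 4 costs $\frac12\log_2n+O(\log L)$ bits. The agents upload $d+1$ such numbers in total, or $d$ if $\sigma$ is known. Agent $i$ uploads at most $d_i+1$ of them and receives at most $2d_i+1$. Step 2 costs $O(K^2\log L)=O((\log\log n)^3)$ bits. This proves (iii). \qed

\section{Proofs for Section~\ref{sec:compare}}\label{app:compare}

\subsection{Proof of Theorem~\ref{thm:compare}}

The bound $C\succeq\sigma^2(m\Sigma)^{-1}$ follows by inverting the upper bound on $J$ in Lemma~\ref{lem:basic}. For the other bound, fix $u$ and consider the quadratics
\[
f_i=u^\top C^\star T_i^\top W_i^\star\Sigma_{i+}^{-1}x_{i+}\big(y-\ip{x_{i+}}{T_i\theta}\big).
\]
Since $\Sigma_{i+}^{-1}\E[x_{i+}x^\top]=T_i$, equation \eqref{eq:parts} gives $D_P(f)=(u,0)$. The definition of $W_i^\star$ gives $\sum_i\Var f_i=u^\top C^\star u$. Now \eqref{eq:CR} yields $u^\top Cu\leq u^\top C^\star u$.

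If $P$ is Gaussian, then $y\mid x_{i+}\sim\normal(\ip{x_{i+}}{T_i\theta},v_i)$. The observed scores are quadratic in $z_i$, so $s_h\in\mc V$. Thus $J$ is the Fisher information of the model in which $P$ is known. Since $\nabla_\eta v_i=2(\gamma_i,\sigma)$,
\[
J=\sum_i\frac1{v_i}\begin{pmatrix}T_i^\top\Sigma_{i+}T_i&0\\0&0\end{pmatrix}
+\sum_i\frac2{v_i^2}\begin{pmatrix}\gamma_i\\\sigma\end{pmatrix}\begin{pmatrix}\gamma_i\\\sigma\end{pmatrix}^{\!\top}.
\]
Here $W_i^\star=\Sigma_{i+}/v_i$, so the upper left block of the first sum is $(\Cg)^{-1}$. The Schur complement of the last diagonal entry gives the stated formula. For known $\sigma$, delete the last row and column instead.

Finally, $C=\Cg$ exactly when $\gamma_i=\bar\gamma$ for all $i$. Since $\gamma_i$ vanishes on $S_i$ and these sets cover $[d]$, this is equivalent to $\gamma_i=0$ for all $i$. As $\Gamma_{i-}\succ0$, it is equivalent to $\theta_{i-}=0$ for all $i$. \qed

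\subsection{Proof of Theorem~\ref{thm:discrete}}

By injectivity, there are $\delta>0$ and a smooth compactly supported map $\chi:\R\to\R^d$ such that $\chi(t)=x$ whenever $x$ is a support point and $|t-\ip x\theta|\leq\delta$. Fix a unit vector $u$, put $h=(m\Sigma)^{-1}u$ and $a(t)=h^\top\chi(t)$, and define
\[
f_i(x_{i+},y)=a(y)\Big\{y-\ip{\theta}{\chi(y)}+m\sum_{j\in O_i}\theta_j\big(\chi_j(y)-x_j\big)\Big\}-\sigma^2a'(y).
\]
For every $x\in\R^d$ and $y=\ip x\theta+\sigma\xi$,
\[
\sum_if_i(x_{i+},y)=m\{\sigma\xi a(y)-\sigma^2a'(y)\}.
\]
This has mean zero over $\xi$ by Stein's identity. Lemma~\ref{lem:complete} gives $f\in\mc V$.

On the event $|\sigma\xi|<\delta$ we have $f_i=\sigma\xi\,h^\top x$ almost surely. The $f_i$ are bounded on the support of the data, uniformly for $\sigma\leq1$. The Gaussian tail bound therefore gives $\|f_i-\sigma\xi h^\top x\|_{L^2}=O(e^{-c/\sigma^2})$. Decreasing $c$ as needed, we find
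\[
D_P(f)=(u,0)+O(e^{-c/\sigma^2}),\qquad
\|f\|_P^2=\sigma^2u^\top(m\Sigma)^{-1}u+O(e^{-c/\sigma^2}).
\]
Applying \eqref{eq:CR} to combinations of the monomials in \eqref{eq:span} shows that $\|J^{-1}\|=O(\sigma^{-2})$. Applying it to $f$ then gives
\[
u^\top Cu\leq\sigma^2u^\top(m\Sigma)^{-1}u+O(e^{-c/\sigma^2}),
\]
uniformly in $u$. Theorem~\ref{thm:compare} supplies the reverse inequality. \qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

We use two standard results.
\begin{itemize}
\item[(a)] If a path of distributions is differentiable in quadratic mean with score $s$, then its image under a measurable map $z$ is differentiable in quadratic mean with score $\E[s\mid z]$ \cite[Appendix A.5]{BKRW}.
\item[(b)] The local asymptotic minimax theorem \cite[Chapter 6]{LY}: let $(P_t)_{|t|<t_0}$ be differentiable in quadratic mean at zero, with Fisher information $\mc I>0$. For $\alpha\in\R$, $b<\infty$, and estimators $\bar t$ based on $n$ independent observations,
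\[
\lim_{c\to\infty}\liminf_{n\to\infty}\inf_{\bar t}\sup_{|t|\leq c/\sqrt n}\E_t\big[n(\bar t-\alpha t)^2\wedge b\big]\geq\rho_b(\alpha^2/\mc I).
\]
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:lower}}

By monotonicity it suffices to take $b<\infty$. Put $\bar u=(u,0)$, so that $u^\top Cu=\bar u^\top J^{-1}\bar u$. All norms and scores below are at the fixed parameter $\eta$, and subscripts indicate the feature law.

\paragraph{Step 1: one-dimensional subproblems.}
For $Q\in\mc P$, let $\mc G_Q$ be the bounded measurable functions $g$ with $\E_Q[gq]=0$ for every quadratic $q$. For $h\in\R^{d+1}$ and $g\in\mc G_Q$, consider the path
\[
t\longmapsto\big(\eta+th,\ (1+tg)Q\big).
\]
Its feature law belongs to $\mc P$ for small $t$ and tends to $Q$ in $\Wass$. The square root of the complete-data density is continuously differentiable in $t$, with continuous Fisher information. The path is therefore differentiable in quadratic mean, with score $h^\top\dot\ell+g(x)$. By (a), one observation from each agent carries information $\|s_{h,g}\|_Q^2$, where
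\[
s_{h,g}=\big(\E_Q[h^\top\dot\ell+g(x)\mid z_i]\big)_{i\leq m}.
\]
For a tuple $f$ of quadratics, $\ip f{s_{h,g}}_Q=h^\top D_Q(f)$. By \eqref{eq:span}, $s_{h,g}\neq0$ whenever $h\neq0$.

If $P$ is Gaussian, take $Q=P$, $g=0$ and $h=J^{-1}\bar u$. We saw in the proof of Theorem~\ref{thm:compare} that $\|s_h\|_P^2=h^\top Jh$. So (b) proves the Gaussian assertion.

In general, define
\[
v=\sup\left\{\frac{\ip{\bar u}h^2}{\|s_{h,g}\|_Q^2}:\ Q\in\mc P,\ \Wass(Q,P)<\varepsilon,\ h\neq0,\ g\in\mc G_Q\right\}.
\]
By (b), it is enough to prove $v\geq\bar u^\top J^{-1}\bar u$. We may assume $v<\infty$.

For each $Q$ in the ball, $s_{h,g}\mapsto\ip{\bar u}h$ is a well-defined linear functional of norm at most $\sqrt v$. Let $f^Q\in\mc H_Q$ be its Riesz representer. Then
\begin{equation}\label{eq:riesz}
\|f^Q\|_Q^2\leq v,\qquad D_Q(f^Q)=\bar u,\qquad
\sum_i\E[f_i^Q(z_i)\mid x]\text{ is $Q$-a.s. a quadratic.}
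\end{equation}
The second property follows by taking $g=0$. For the third, take $h=0$: the functional $g\mapsto\E_Q[g\sum_i\E[f_i^Q\mid x]]$ on bounded functions vanishes on $\mc G_Q$. This space is the common kernel of the finitely many functionals $g\mapsto\E_Q[gx^\alpha]$, $|\alpha|\leq2$. The functional is therefore a linear combination of them.

\paragraph{Step 2: a family of contaminations.}
Let $\mc N=\{\nu\in\mc P:\E_\nu\|x\|^p\leq M\}$, a convex set. For $x_0\in\R^d$, put
\[
\pi=\pi(x_0)=\tfrac14\min\{1,\lambda_{\min}(\Sigma)\}\,(1+\|x_0\|)^{-p}
\]
and
\begin{equation}\label{eq:atom}
\nu_{x_0}=\pi(\delta_{x_0}+\delta_{-x_0})+(1-2\pi)\,\normal\!\left(0,\frac{\Sigma-2\pi x_0x_0^\top}{1-2\pi}\right).
\end{equation}
These laws belong to $\mc P$ and have uniformly bounded $p$th moments. Choose $M$ so that $\mc N$ contains $P$ and every $\nu_{x_0}$.

For $\tau\in(0,1/2)$ put $a=\sqrt{1-\tau^2}$. Let $\nu^\tau\in\mc P$ be the law of $ax+\tau\zeta$, where $x\sim\nu$ and $\zeta\sim\normal(0,\Sigma)$ are independent. Define
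\[
Q_\nu=(1-\tau)P^\tau+\tau\nu^\tau,\qquad\nu\in\mc N.
\]
Mixing couplings gives $\Wass(Q_\nu,P)^p\leq\Wass(P^\tau,P)^p+O(\tau)$ uniformly in $\nu$, and the right side tends to zero with $\tau$. Fix $\tau$ small enough that \eqref{eq:riesz} applies to every $Q_\nu$. Under each $\nu^\tau$, both $x$ and $z_i$ have positive Lebesgue densities, so all these laws have the same null sets.

Put $c_0^2=mv\,\E\|\dot\ell\|^2$, which does not depend on the law in $\mc P$. Let $\mc F$ be the set of $f\in\mc H_{P^\tau}$ such that $\sum_i\E[f_i\mid x]$ is a.e.\ a quadratic and
\begin{equation}\label{eq:gradient}
\|(1-\tau)D_{P^\tau}(f)-\bar u\|\leq c_0\sqrt\tau.
\end{equation}
This set is closed and convex. It contains every $f=f^{Q_\nu}$. Indeed, \eqref{eq:riesz} shows that the left side of \eqref{eq:gradient} equals $\tau\|D_{\nu^\tau}(f)\|$ and that $\|f\|_{\nu^\tau}^2\leq v/\tau$, so Cauchy--Schwarz gives the bound. Consequently
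\[
\varphi(\nu):=\inf_{f\in\mc F}\|f\|_{Q_\nu}^2\leq v\qquad\text{for all }\nu\in\mc N.
\]

\paragraph{Step 3: one tuple for all contaminations.}
We claim that some $f^*\in\mc F$ satisfies
\begin{equation}\label{eq:uniform}
\|f^*\|_{Q_\nu}^2\leq v\qquad\text{for all }\nu\in\mc N.
\end{equation}
In $\|f\|_{Q_\nu}^2=(1-\tau)\|f\|_{P^\tau}^2+\tau\|f\|_{\nu^\tau}^2$, the last term may be infinite. It is convex, and it is lower semicontinuous on $\mc H_{P^\tau}$ by Fatou's lemma. The sum is strongly convex, so it has a unique minimizer $f_\nu$ over $\mc F$, and
\[
\|f\|_{Q_\nu}^2\geq\varphi(\nu)+\tfrac12\|f-f_\nu\|_{P^\tau}^2\qquad\text{for }f\in\mc F.
\]
Let $v^*=\sup_{\mc N}\varphi\leq v$. Apply this inequality at $\nu$ and at $\nu'$ with $f=f_{(\nu+\nu')/2}$, and average. Since $\|f\|^2_{Q_\nu}$ is affine in $\nu$,
\[
v^*\geq\tfrac12\big(\varphi(\nu)+\varphi(\nu')\big)+\tfrac18\|f_\nu-f_{\nu'}\|_{P^\tau}^2.
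\]
Hence the minimizers converge to one and the same $f^*\in\mc F$ along every sequence on which $\varphi\to v^*$.

Fix $\nu\in\mc N$. Choose $\nu_k$ with $\varphi(\nu_k)\geq v^*-k^{-2}$, and put $\nu_k'=(1-1/k)\nu_k+\nu/k$. Then
\[
v^*\geq\varphi(\nu_k')\geq(1-1/k)\varphi(\nu_k)+k^{-1}\|f_{\nu_k'}\|_{Q_\nu}^2.
\]
It follows that $\varphi(\nu_k')\to v^*$ and $\|f_{\nu_k'}\|_{Q_\nu}^2\leq v^*+1/k$. Thus $f_{\nu_k'}\to f^*$, and lower semicontinuity proves \eqref{eq:uniform}.

\paragraph{Step 4: smoothing into $\mc V$.}
Let $\zeta\sim\normal(0,\Sigma)$ and $\xi_0\sim\normal(0,1)$ be independent of each other and of $(x,\xi)$. Put
\[
x'=ax+\tau\zeta,\qquad\xi'=a\xi+\tau\xi_0.
\]
Then $\xi'$ is standard normal and independent of $x'$. The observation generated by $(x',\xi')$ is
\[
z_i'=az_i+\tau\zeta_i,\qquad\zeta_i=(\zeta_{i+},\ \ip\zeta\theta+\sigma\xi_0),
\]
where $\zeta_i$ is a nondegenerate Gaussian vector. If $x\sim\nu$, then $z'_i$ has the observation law corresponding to $\nu^\tau$. Applying \eqref{eq:uniform} to the law \eqref{eq:atom} therefore gives, for every $x_0\in\R^d$,
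\begin{equation}\label{eq:growth}
\E\big[f_i^*(z_i')^2\mid x=x_0\big]\leq\frac{v}{\tau\pi(x_0)}\lesssim(1+\|x_0\|)^p.
\end{equation}
Constants in this step may depend on $\tau$. Define
\[
\tilde f_i(z)=\E f_i^*(az+\tau\zeta_i),
\]
with the value zero wherever the integral does not converge absolutely. We check the hypotheses of Lemma~\ref{lem:complete}.

First, Jensen's inequality and \eqref{eq:uniform} with $\nu=P$ give
\begin{equation}\label{eq:norm}
\|\tilde f\|_P^2\leq\|f^*\|_{P^\tau}^2\leq v.
\end{equation}

Second, \eqref{eq:growth} and Fubini's theorem give
\[
F_i(x_0):=\E[\tilde f_i(z_i)\mid x=x_0]=\E[f_i^*(z_i')\mid x=x_0]\qquad\text{for all }x_0.
\]
This is the integral of $f_i^*$ against a nondegenerate Gaussian density whose mean is linear in $x_0$. Up to a smooth factor it is a Laplace transform that converges absolutely everywhere, so $F_i$ is smooth. Let $q$ be the quadratic that equals $\sum_i\E[f_i^*\mid x]$ a.e. Conditioning on $x'$, which has a density, gives $\sum_iF_i(x_0)=\E q(ax_0+\tau\zeta)$ for all $x_0$. This is a quadratic.

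Third, let $S_i\neq[d]$. Since $\theta_{i-}\neq0$, every $z\in\R^{d_i+1}$ equals $(\Pi_{i+}x_0,\ip{x_0}\theta)$ for some $x_0$ with $\|x_0\|\lesssim\|z\|$. The law of $az+\tau\zeta_i$ and the law of $z_i'$ given $x=x_0$ are Gaussian with the same mean. Their covariances are nondegenerate and do not depend on $z$, and the first is the smaller. The first density is thus at most a constant times the second. By \eqref{eq:growth},
\[
\E|f_i^*(az+\tau\zeta_i)|\lesssim(1+\|z\|)^{p/2}.
\]
So $\tilde f_i$ has the required growth, and it is smooth by the Laplace transform argument. Hence $\tilde f_i\in\mc C$.

Lemma~\ref{lem:complete} now gives $\tilde f\in\mc V$.

\paragraph{Step 5: removing the smoothing.}
With $x\sim P$, we have
\[
D_P(\tilde f)=\sum_i\E[f_i^*(z_i')\dot\ell(x,\xi)],\qquad
D_{P^\tau}(f^*)=\sum_i\E[f_i^*(z_i')\dot\ell(x',\xi')].
\]
By Cauchy--Schwarz and \eqref{eq:norm},
\[
\|D_P(\tilde f)-D_{P^\tau}(f^*)\|^2\leq mv\,\E\|\dot\ell(x,\xi)-\dot\ell(x',\xi')\|^2.
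\]
The right side tends to zero as $\tau\to0$. With \eqref{eq:gradient}, this shows that $D_P(\tilde f)\to\bar u$. For each small $\tau$, \eqref{eq:CR} and \eqref{eq:norm} give $D_P(\tilde f)^\top J^{-1}D_P(\tilde f)\leq v$. Neither $J$ nor $v$ depends on $\tau$, so $\bar u^\top J^{-1}\bar u\leq v$, as required. \qed

\subsection{Proof of Proposition~\ref{prop:bits}}

Draw $\theta$ uniformly from $\Theta$ and condition on the auxiliary randomness. The estimator then takes at most $2^{N_n+1}$ values. The balls of radius $c/\sqrt n$ around these values cover a fraction $O(2^{N_n}n^{-d/2})$ of $\Theta$. This fraction bounds the probability of success, which is at least $1/2$. Taking logarithms proves the claim. \qed

\end{document}
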